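\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{float,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{On the critical inexactness of corrective Frank--Wolfe projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Frank--Wolfe type methods that project a point onto a compact convex subset of $\R^n$ by storing every answer of a linear optimization oracle and projecting inexactly onto the convex hull of these answers. The accuracy of this correction is set by a forcing parameter $\zeta\in(0,1]$, where $\zeta=1$ means exact, and unused tolerance may be carried over. We show that the number of oracle calls has a threshold at $\zeta$ of order $1/n$. Let the set lie in the unit ball around the point. If $\zeta\le 1/(16(n+1))$, one such method, whose arithmetic cost is not counted, always reaches accuracy $\epsilon$ with $\mathcal O(n\log(1/\epsilon))$ calls. For each $\delta\in(0,1)$ there is a constant $K$ such that, if $\zeta\ge K/n$ and $\epsilon\le 1/K$, every such method, deterministic or randomized, needs at least $\min\{\epsilon^{\delta-1},2^{n/K}\}/K$ calls on some polytope.
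\end{abstract}

\section{Introduction}

The subject of this paper is the number of linear optimizations needed to solve the projection problem
\begin{equation}\label{eq:P}
\min\Big\{\psi(w):=\tfrac12\|w-v\|^2:~w\in C\Big\},
\end{equation}
where $v\in\R^n$ and $C\subset\R^n$ is a nonempty compact convex set, known through a linear optimization oracle (LO oracle). We write $\psi^*$ for the optimal value and $\mathcal P_C(v)$ for the solution. Problem \eqref{eq:P} must be solved approximately at each iteration of the inexact scaled gradient projection method of Ferreira, Lemes and Prudente \cite{FLP}. They treat it by the Frank--Wolfe method \cite{FW}, and they close their paper by asking for more efficient procedures of this kind.

When $C$ lies in the unit ball centered at $v$, the Frank--Wolfe method finds a point with $\psi(w)-\psi^*\le\epsilon$ in $\mathcal O(1/\epsilon)$ calls \cite{Jaggi}. The classical way to accelerate it is to store all the answers of the oracle and to \emph{correct} the iterate after each call, by projecting $v$ onto their convex hull \cite{Holloway}. On a polytope this gives a linear rate, with a constant that depends on the shape of the polytope \cite{LJ}. The usual lower bounds for the whole family of such methods hold only while the number of calls is below the dimension \cite{Jaggi,Lan,Zhao}. Lower bounds that go past the dimension are known for particular algorithms: the uncorrected method \cite{CC,Halbey}, Wolfe's method \cite{DHR,DM} and, on the dual side, Kelley's method \cite[Section~3.3]{Nesterov}. No bound of this kind can hold for all algorithms, because cutting plane methods applied to the dual of \eqref{eq:P} need only polynomially many calls in $n$ and $\log(1/\epsilon)$ \cite{NY}.

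The correction is itself a projection, so it can be computed under the relative error criteria of \cite{BMR,FLP}, with a forcing parameter $\zeta\in(0,1]$. We ask how accurate it should be. Inexactness is usually viewed as a way of making iterations cheaper at the price of having more of them. In column generation, however, suboptimal and well-centered solutions of the restricted problem have been observed to \emph{reduce} the number of oracle calls \cite{GGM}.

Our aim is to prove that very inexact corrections are necessary for fast convergence, and to determine how inexact they must be. We consider all methods whose corrections satisfy the criterion of \cite{BMR}, with unused tolerance carried over as in the non-monotone line search of \cite{FLP}. We call them \emph{$\zeta$-corrective}. For sets contained in the unit ball centered at $v$, we obtain the following.
\begin{itemize}
\item If $\zeta\le1/(16(n+1))$, some $\zeta$-corrective method reaches accuracy $\epsilon\in(0,1]$ within $94(n+1)\log(3/\epsilon)$ calls on every compact convex set (Theorem~\ref{th:upper}).
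\item For each $\delta\in(0,1)$ there is a constant $K$ such that, if $\zeta\ge K/n$ and $\epsilon\le1/K$, \emph{every} $\zeta$-corrective method needs at least $\min\{\epsilon^{\delta-1},2^{n/K}\}/K$ calls on some polytope (Theorem~\ref{th:lower}). For randomized methods this holds with probability at least $1-e^{-n/K}$.
\end{itemize}
The critical forcing parameter is therefore of order $1/n$. Above it, corrections improve the worst-case bound $\mathcal O(1/\epsilon)$ of the uncorrected method by at most a factor of order $\epsilon^{-\delta}$, until $\epsilon$ is exponentially small in $n$. This includes exact corrections and, in large dimension, every fixed $\zeta>0$. For fixed $\zeta$ the bound $\epsilon^{\delta-1}/K$ is attained in dimension $\mathcal O(\log(1/\epsilon))$, whereas the examples of \cite{Jaggi,Lan} need dimension of order $1/\epsilon$.

Only oracle calls are counted, and our constant $K$ is very large. The order $n\log(1/\epsilon)$ is that of the center of gravity method \cite{NY}, on which our method is modeled. What is new in Theorem~\ref{th:upper} is that this order is attained by a $\zeta$-corrective method with $\zeta$ of order $1/n$. The lower bound combines a counter in the spirit of Klee and Minty \cite{KM} with the sign-guessing argument of \cite{NY}, in the randomized form of \cite{BGP}. Nested hard problems have also been used against algorithms with limited memory \cite{Blanchard}. Here memory and computation are unlimited, and only the tolerance is restricted.

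Section~\ref{sec:prel} collects notation and recalls the two notions of inexact projection. Section~\ref{sec:method} defines the corrective methods and lists some instances. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} contains final remarks.

\section{Preliminaries and basic results}\label{sec:prel}

We denote the Euclidean norm by $\|\cdot\|$, the maximum norm by $\|\cdot\|_\infty$ and the natural logarithm by $\log$. An \emph{LO oracle} for $C$ is a map that assigns to each $c\in\R^n$ a minimizer of $\langle c,\cdot\rangle$ on $C$. Problem \eqref{eq:P} is called \emph{normalized} if $v=0$ and $C$ lies in the closed unit ball. For a compact convex set $Q$ we put $\psi_Q:=\min_Q\psi$. The \emph{gap} at $w\in C$ is $g(w):=\max_{z\in C}\langle w-v,w-z\rangle$. Taking $z=\mathcal P_C(v)$, and using the convexity of $\psi$ and the optimality condition for \eqref{eq:P}, we get
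\begin{equation}\label{eq:gap}
\psi(w)-\psi^*\le g(w),\qquad \|w-\mathcal P_C(v)\|^2\le g(w).
\end{equation}
We will need Gr\"unbaum's inequality in the following form; see \cite[Lemma~5.12]{LV}.

\begin{lemma}\label{le:grunbaum}
For a log-concave probability density on a Euclidean space, every closed half-space that contains the mean has probability at least $1/e$.
\end{lemma}

We also use Hoeffding's bound: $m$ fair coin tosses give fewer than $m/4$ heads with probability at most $e^{-m/8}$.

\subsection{Relative inexact projections}

The next notions are Definitions~2 and~3 of \cite{FLP}. The first one originates in \cite{BMR}.

\begin{definition}
Let $Q$ be a compact convex set, $u\in Q$, $\zeta\in(0,1]$ and $\gamma\ge0$. The sets of \emph{feasible inexact projections} of $v$ onto $Q$ relative to $u$ are
\begin{align*}
\mathcal P_{Q,\zeta}(u,v)&:=\{w\in Q:~\psi(w)\le\zeta\psi_Q+(1-\zeta)\psi(u)\},\\
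\mathcal R_{Q,\gamma}(u,v)&:=\{w\in Q:~\langle v-w,z-w\rangle\le\gamma\|w-u\|^2\ \text{ for all }z\in Q\}.
\end{align*}
\end{definition}

By \cite[Lemma~6]{FLP}, $\mathcal R_{Q,\gamma}(u,v)\subset\mathcal P_{Q,1-2\gamma}(u,v)$ when $\gamma<1/2$. In \cite{FLP} the norm is defined by a symmetric positive definite matrix $D$. The change of variables $w\mapsto D^{1/2}w$ reduces that case to ours, and it turns an LO oracle into an LO oracle.

\section{Inexact corrective Frank--Wolfe methods}\label{sec:method}

The methods studied in this paper are the realizations of the following conceptual algorithm.

\begin{algorithm}[H]
\caption{Frank--Wolfe method with inexact corrections}\label{alg}
\begin{description}
\item[Step 0.] Take $\zeta\in(0,1]$ and $z^0\in C$. Set $w^0:=z^0$, $C_0:=\{z^0\}$, $\psi_0:=\psi(z^0)$, $\nu_0:=0$ and $k\gets0$.
\item[Step 1.] Call the LO oracle to obtain $z^{k+1}\in\arg\min_{z\in C}\langle w^k-v,z\rangle$.
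\item[Step 2.] Set $C_{k+1}:=\conv\{z^0,\dots,z^{k+1}\}$, $\psi_{k+1}:=\psi_{C_{k+1}}$ and
\begin{equation}\label{eq:nu}
\nu_{k+1}:=(1-\zeta)\,[\psi_k+\nu_k-\psi_{k+1}].
\end{equation}
\item[Step 3.] Choose $w^{k+1}\in C_{k+1}$ with $\psi(w^{k+1})\le\psi_{k+1}+\nu_{k+1}$. Set $k\gets k+1$ and return to Step~1.
\end{description}
\end{algorithm}

\begin{definition}
A \emph{$\zeta$-corrective method} is a deterministic or randomized rule for making the choice in Step~3, whose only information about $C$ consists of the points $z^0,\dots,z^{k+1}$.
\end{definition}

We comment briefly on the steps. Step~1 also yields the gap $g_k:=g(w^k)$, which can be used in a stopping test. Rule \eqref{eq:nu} has the form of the tolerance update for non-monotone line searches in \cite{FLP,SS}. In terms of $U_k:=\psi_k+\nu_k$ it becomes an average, as in \cite{ZH}:
\begin{equation}\label{eq:U}
U_{k+1}=(1-\zeta)U_k+\zeta\psi_{k+1}\le U_k-\zeta\nu_k,\qquad \psi(w^k)\le U_k\le\psi(z^0).
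\end{equation}
Hence Step~3 asks for a point of $\mathcal P_{C_{k+1},\zeta}(u^k,v)$, where $u^k$ is any point of $C_k$ with $\psi(u^k)=U_k$. A $\zeta$-corrective method is also $\zeta'$-corrective for $0<\zeta'\le\zeta$, and all the requirements are invariant under translations and dilations.

Here are some instances of Step~3.
\begin{enumerate}
\item \emph{Exact correction.} The choice $w^{k+1}=\mathcal P_{C_{k+1}}(v)$ is admissible for every $\zeta$. It gives the fully corrective method, for which $\psi(w^k)-\psi^*\le8/(k+2)$ on normalized problems \cite{Jaggi}.

\item \emph{Monotone inexact correction.} By \eqref{eq:U}, any point of $\mathcal P_{C_{k+1},\zeta}(w^k,v)$ is admissible. So is any point of $\mathcal R_{C_{k+1},\gamma}(w^k,v)$ with $\gamma\le(1-\zeta)/2$.

\item \emph{Mean correction.} Translate so that $v=0$. For a polytope $Q$ and $\eta>0$, define
\[
h_Q(y):=\min_{z\in Q}\langle y,z\rangle,\qquad \varphi_Q(y):=\tfrac12\|y\|^2-h_Q(y),\qquad Z(Q,\eta):=\int_{\R^n}e^{-\varphi_Q(y)/\eta}\,dy,
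\]
and let $\bar y(Q,\eta)$ be the mean of the density $e^{-\varphi_Q/\eta}/Z(Q,\eta)$. For $k\ge1$ take
\begin{equation}\label{eq:mean}
w^k:=\bar y(C_k,\eta_k),\qquad \eta_k:=\nu_k/(n+1),
\end{equation}
and use the exact correction if $\nu_k=0$. Lemma~\ref{le:mean} shows that this choice is admissible.
\end{enumerate}

\section{Complexity analysis for small forcing parameters}\label{sec:upper}

In this section we analyze the mean correction. Up to Theorem~\ref{th:upper}, problem \eqref{eq:P} is normalized and $Q\subset C$ is a polytope. The inequality in item (i) below is analogous to a standard estimate for simulated annealing \cite{KV}.

\begin{lemma}\label{le:mean}
Let $\eta>0$ and $w=\bar y(Q,\eta)$. Then:
\begin{itemize}
\item[(i)] $w\in Q$ and $\psi(w)\le\psi_Q+n\eta$;
\item[(ii)] if $\langle w,w-z\rangle\ge(n+1)\eta$ and $Q'=\conv(Q\cup\{z\})$, then $\log Z(Q',\eta)\le\log Z(Q,\eta)-2/5$.
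\end{itemize}
\end{lemma}

\begin{proof}
Let $\E$ denote expectation for the density $e^{-\varphi_Q/\eta}/Z(Q,\eta)$, which is locally Lipschitz and has Gaussian decay. Integration by parts gives $\E\nabla\varphi_Q(y)=0$ and $\E\langle y,\nabla\varphi_Q(y)\rangle=n\eta$. For almost all $y$ we have $\nabla h_Q(y)\in Q$ and $\langle y,\nabla h_Q(y)\rangle=h_Q(y)$. Therefore $w=\E\nabla h_Q(y)\in Q$ and
\begin{equation}\label{eq:Eh}
\E h_Q(y)=\E\|y\|^2-n\eta\ge\|w\|^2-n\eta.
\end{equation}
Let $\bar w=\mathcal P_Q(0)$. Since $\E h_Q(y)\le\langle w,\bar w\rangle$, we obtain $\psi(w)-\psi_Q\le\langle w,w-\bar w\rangle\le n\eta$. This proves (i).

For (ii), consider the log-concave function $\eta^{-1}\exp((t-\|y\|^2/2)/\eta)$ on the convex set $\{(y,t):t\le h_Q(y)\}$. Its integral is $Z(Q,\eta)$, and its integral over the part where $t\le\langle y,z\rangle$ is $Z(Q',\eta)$. The corresponding probability density has mean $(w,\E h_Q(y)-\eta)$. By \eqref{eq:Eh} and the hypothesis, this mean lies in the half-space $t\ge\langle y,z\rangle$. Lemma~\ref{le:grunbaum} gives $Z(Q',\eta)\le(1-1/e)Z(Q,\eta)$, and $\log(1-1/e)<-2/5$.
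\end{proof}

We measure progress by the quantity $A(Q,\eta):=\log Z(Q,\eta)-\psi_Q/\eta$.

\begin{lemma}\label{le:A}
Let $\eta>0$. For every $\lambda\ge1$ we have $A(Q,\eta)\le A(Q,\lambda\eta)\le A(Q,\eta)+n\log\lambda$. Moreover, if $\nu:=(n+1)\eta\le1$, then
\[
-\frac n2\log\frac5\nu-\frac{n+1}2\le A(Q,\eta)-\frac n2\log(2\pi\eta)\le0.
\]
\end{lemma}

\begin{proof}
With $\bar w=\mathcal P_Q(0)$, we have $A(Q,\eta)=\log\int e^{-\tilde\varphi(y)/\eta}dy$, where
\[
\tilde\varphi(y):=\varphi_Q(\bar w+y)+\psi_Q=\tfrac12\|y\|^2+\max_{z\in Q}\langle\bar w+y,\bar w-z\rangle.
\]
Since $\langle\bar w,\bar w-z\rangle\le0$ and $\|\bar w-z\|\le2$ for $z\in Q$,
\[
\tfrac12\|y\|^2\le\tilde\varphi(y)\le\tfrac12\|y\|^2+2\|y\|\le\tfrac12(1+4/\nu)\|y\|^2+\nu/2.
\]
The second assertion follows by computing two Gaussian integrals. The function $A(Q,\cdot)$ is non-decreasing because $\tilde\varphi\ge0$. Finally, $\tilde\varphi$ is convex and vanishes at $0$, so $\tilde\varphi(\lambda y)\ge\lambda\tilde\varphi(y)$. The substitution $y\mapsto\lambda y$ gives the remaining inequality.
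\end{proof}

\begin{theorem}\label{th:upper}
Let \eqref{eq:P} be normalized, $\zeta=1/(16(n+1))$ and $\epsilon\in(0,1]$. Algorithm~\ref{alg} with the mean correction \eqref{eq:mean} finds an iterate with $\psi(w^k)-\psi^*\le g_k\le\epsilon$ using at most $94(n+1)\log(3/\epsilon)$ calls to the LO oracle.
\end{theorem}

\begin{proof}
Let $L:=\log(3/\epsilon)$, and suppose that $g_k>\epsilon$ for $k=0,\dots,N-1$, where $N\ge1$. It suffices to show that $N+1\le94(n+1)L$. Evaluating $\psi$ at $z^0+(g_0/4)(z^1-z^0)$ gives $\psi_0-\psi_1\ge g_0^2/8$. Thus $\nu_1\ge\epsilon^2/9$, and $0<\nu_k\le U_0\le1/2$ for all $k\ge1$. Split $\{1,\dots,N-1\}$ into the set $I$ of indices with $g_k\ge\nu_k$ and its complement $J$.

If $k\in J$, then \eqref{eq:gap} gives $\epsilon<\nu_k\le U_k-\psi^*\le2\nu_k$. By \eqref{eq:U}, $U_{k+1}-\psi^*\le(1-\zeta/2)(U_k-\psi^*)$. Since $(U_k)$ is non-increasing,
\begin{equation}\label{eq:J}
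|J|\le1+(2/\zeta)\log(1/\epsilon)\le32(n+1)L-1.
\end{equation}

To count $I$, put $a_k:=A(C_k,\eta_k)$ and $t_k:=(\psi_k-\psi_{k+1})/\nu_k$, so that $\nu_{k+1}=(1-\zeta)(1+t_k)\nu_k$. Let $\iota_k=1$ for $k\in I$ and $\iota_k=0$ for $k\in J$. We claim that
\begin{equation}\label{eq:pot}
a_{k+1}\le a_k-\tfrac25\iota_k+3(n+1)\log(1+t_k).
\end{equation}
If $t_k\le1$, Lemma~\ref{le:A} and Lemma~\ref{le:mean}(ii) give
\[
a_{k+1}\le A(C_{k+1},\eta_k)+n\log(1+t_k)\le a_k-\tfrac25\iota_k+(n+1)t_k+n\log(1+t_k),
\]
and \eqref{eq:pot} follows from $t_k\le2\log(1+t_k)$. If $t_k>1$, let $\eta':=(1+t_k)\eta_k$. As $Z(C_{k+1},\eta')\le Z(C_k,\eta')$, Lemma~\ref{le:A} gives
\[
a_{k+1}\le A(C_{k+1},\eta')\le A(C_k,\eta')+\frac{(n+1)t_k}{1+t_k}\le a_k+(2n+1)\log(1+t_k),
\]
and \eqref{eq:pot} follows from $\log(1+t_k)>2/5$.

Since $\nu_1,\nu_N\le1/2$, the second assertion of Lemma~\ref{le:A} implies
\[
a_1-a_N\le\frac n2\log\frac{5\nu_1}{\nu_N^2}+\frac{n+1}2\le3(n+1)\log\frac1{\nu_N}.
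\]
Summing \eqref{eq:pot} and using $-\log(1-\zeta)\le1/(15(n+1))$, we arrive at
\[
\tfrac25|I|\le3(n+1)\log\frac1{\nu_1}+\frac{N-1}5\le6(n+1)L+\frac{N-1}5.
\]
Together with \eqref{eq:J}, this gives $N-1\le47(n+1)L-1+(N-1)/2$, which is the required bound.
\end{proof}

Next we apply the theorem to the subproblem of the gradient projection method of \cite{FLP}.

\begin{corollary}\label{co:upper}
Let $C$ be any compact convex set, $u\in C$ and $\gamma\in(0,1]$. Put $R:=\max_{z\in C}\|z-v\|$ and assume that $r:=\|\mathcal P_C(v)-u\|>0$. The method of Theorem~\ref{th:upper} finds a point of $\mathcal R_{C,\gamma}(u,v)$ using at most $94(n+1)\log\big(12R^2/(\gamma r^2)\big)$ calls.
\end{corollary}

\begin{proof}
The method commutes with translations and dilations. Hence it reaches $g_k\le\gamma r^2/4$ within the stated number of calls. By \eqref{eq:gap} we then have $\|w^k-u\|\ge r/2$, so $g_k\le\gamma\|w^k-u\|^2$.
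\end{proof}

\section{Lower complexity bound for large forcing parameters}\label{sec:lower}

We first explain the idea. The tolerance $\nu_k$ acts as a budget. It grows when $\psi_k$ drops, it decays at rate $\zeta$, and it limits the distance from $w^k$ to $\mathcal P_{C_k}(v)$. In our instances $\mathcal P_{C_k}(v)$ runs through the states of a counter with $d$ digits in base $M$. When a digit advances, the budget becomes large enough to skip all the less significant digits. To prevent this, each advance is protected by $m$ random signs, and the budget decays before they can be learned. The signs for all digits share the same coordinates, at different scales. This allows both $m$ and $d$ to be proportional to $n$.

\subsection{The hard instances}

Fix integers $M\ge2$, $d\ge1$ and $m\ge8M$ with $M(d+m)+1\le n$. The instance, and hence every iterate, lies in a coordinate subspace of dimension $M(d+m)+1$, and we ignore the other coordinates. Define
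\[
\alpha:=2^{-15},\quad q:=\alpha^{-6}\sqrt M,\quad s_j:=q^{d+2-j},\quad \rho_j:=\alpha^{2j},\quad \tau:=\alpha^{6d+2},\quad W_j:=\tau/\rho_j,\quad H:=8s_0.
\]

A \emph{word} is a sequence $\sigma=(\sigma_1,\dots,\sigma_l)$ with entries in $\{1,\dots,M\}$ and length $|\sigma|=l\in\{0,\dots,d\}$. Its prefix of length $j\le l$ is denoted by $\sigma|_j$. Words are ordered lexicographically, and a word precedes its extensions. Each nonempty word carries a vector $\xi^\sigma\in\{-1,1\}^m$. All these signs are independent and uniformly distributed.

We use auxiliary variables $p=(x,y)$, where $x=(x_{j,b})$ and $y=(y_{b,i})$ for $1\le j\le d$, $1\le b\le M$ and $1\le i\le m$. Let $\mathcal B:=[0,1]^{dM}\times[-1,1]^{Mm}$. We call $p$ \emph{regular} if its distance to $\mathcal B$ in the maximum norm is at most $\tau$. The \emph{state} $p^\sigma=(x^\sigma,y^\sigma)\in\mathcal B$ of a word $\sigma$ is given by
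\[
x^\sigma_{j,b}:=\begin{cases}1&\text{if }j\le|\sigma|\text{ and }b\le\sigma_j,\\0&\text{otherwise,}\end{cases}
\qquad
y^\sigma_{b,i}:=\sum_{j=1}^{|\sigma|}\rho_j\,x^\sigma_{j,b}\,\xi_i^{(\sigma|_{j-1},b)}.
\]
Note that $y^\sigma$ involves only the signs of words $\sigma'\le\sigma$. With the conventions $x_{j,0}:=1$ and $x_{j,M+1}:=0$, put $\chi_{j,b}(p):=1-x_{j,b}+x_{j,b+1}$. At $p^\sigma$ this function equals $0$ if $j\le|\sigma|$ and $b=\sigma_j$, and it equals $1$ otherwise. At regular points it is at least $-2\tau$.

The following affine functions of $p$ are called \emph{pieces}.
\begin{itemize}
\item[(a)] The \emph{constants} $0$ and $\tau$.
\item[(b)] The \emph{walls}. These are $2/\tau$ times the functions $-x_{j,b}$ (\emph{lower walls}), $x_{j,b}-1$ and $\pm y_{b,i}-1$.
\item[(c)] For each word $\sigma=(\omega,a)$ of length $l\ge1$, the \emph{tick}
\[
T_\sigma:=W_l\Big[1-x_{l,a}-(1-4\alpha)(1-x_{l,a-1})-2\sum_{j<l}\chi_{j,\omega_j}\Big].
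\]
\item[(d)] For each word $\omega$ of length $l-1<d$, the \emph{locks} of $\omega$. Put
\[
t^\omega_{b,i}:=\frac{y_{b,i}-y^\omega_{b,i}}{\rho_l},\qquad \Pi_\omega:=\sum_{j<l}\rho_j^2(\chi_{j,\omega_j}+2\tau).
\]
The locks are the functions $\rho_l^2\beta-\Pi_\omega$, where $\beta$ is, for some $b$ and $i$, one of
\[
\pm t^\omega_{b,i}-x_{l,b}-\alpha\quad(\text{\emph{public} locks}),\qquad x_{l,b}-\xi_i^{(\omega,b)}t^\omega_{b,i}-3\alpha\quad(\text{\emph{secret} locks}).
\]
Let $B_\omega$ be the maximum of all these functions $\beta$, and let $F_\omega:=\rho_l^2B_\omega-\Pi_\omega$.
\end{itemize}
We fix an order of the pieces, independent of the signs, with three properties. The constant $0$ comes first, public locks precede secret locks, and secret locks with the same $\omega$ and $b$ are listed by increasing $i$.

\begin{lemma}\label{le:pieces}
The pieces have the following properties.
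\begin{itemize}
\item[(i)] If $p$ is not regular, every piece of maximal value at $p$ is a wall.
\item[(ii)] Let $p$ be regular, let $|\omega|=l-1$, and let $\omega'$ be a word of length less than $d$ with prefix $(\omega,b)$. If $\chi_{l,b}(p)\ge1/4$ or $B_\omega(p)\ge1/4$, then $F_{\omega'}(p)\le\frac12\max\{F_\omega(p),0\}$.
\item[(iii)] For every word $\pi$, all walls, all locks and all ticks $T_\sigma$ with $\sigma\le\pi$ are nonpositive at $p^\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
A piece that is not a wall is bounded by $1$ in absolute value on $\mathcal B$, and it is $1$-Lipschitz in the maximum norm. At distance $r>\tau$ from $\mathcal B$, the largest wall equals $2r/\tau>1+r$. This proves (i).

For (ii), let $l':=|\omega'|+1>l$. The public locks give $\|y-y^\omega\|_\infty\le\rho_l(B_\omega+1+\tau+\alpha)$, and we have $\|y^{\omega'}-y^\omega\|_\infty\le2\rho_l$. Hence
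\[
\rho_{l'}^2B_{\omega'}\le\rho_{l'}\big(\|y-y^{\omega'}\|_\infty+\rho_{l'}\big)\le\alpha^2\rho_l^2(B_\omega+4).
\]
All terms of $\Pi_{\omega'}$ are nonnegative at $p$, so $\Pi_{\omega'}\ge\Pi_\omega+\rho_l^2(\chi_{l,b}+2\tau)\ge\Pi_\omega\ge0$. Under either hypothesis we get $F_{\omega'}\le17\alpha^2\rho_l^2\max\{B_\omega,0\}-\Pi_\omega$, which implies (ii).

For (iii), the walls are nonpositive because $p^\pi\in\mathcal B$. Let $\omega$ be a prefix of $\pi$ of length $l-1<d$. At $p^\pi$ we have $|t^\omega_{b,i}-x_{l,b}\,\xi_i^{(\omega,b)}|\le2\alpha^2\le\alpha$, so $F_\omega(p^\pi)\le0$. If $\omega'$ is not a prefix of $\pi$, apply (ii) with $\omega$ the longest common prefix of $\omega'$ and $\pi$. Here $\chi_{l,b}(p^\pi)=1$, so $F_{\omega'}(p^\pi)\le0$. Finally, let $\sigma=(\omega,a)\le\pi$ have length $l$. If $\omega$ is a prefix of $\pi$, then $|\pi|\ge l$ and $a\le\pi_l$, so $T_\sigma(p^\pi)=0$. Otherwise some $\chi_{j,\omega_j}$ equals $1$ at $p^\pi$, and $T_\sigma(p^\pi)<0$.
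\end{proof}

We now turn the pieces into points. Let $\Theta(p)$ be the vector with entries $s_j(1+x_{j,b})$ and $y_{b,i}/\sqrt n$. For an affine function $f$, let $z(f)$ be the unique vector such that
\begin{equation}\label{eq:atom}
\big\langle(\Theta(p),H),z(f)\big\rangle=-\frac{H^2}{2\tau}f(p)\qquad\text{for all }p.
\end{equation}
The map $f\mapsto z(f)$ is linear. The instance is
\[
C:=\conv\{z(f):~f\text{ a piece}\},\qquad v:=(0,-H),\qquad z^0:=z(0)=0.
\]
The LO oracle answers with the first minimizer among the points $z(f)$, and we then say that it \emph{returns} $f$. In analyzing this instance we subtract the constant $H^2/2$ from $\psi$, so that $U_k\le\psi(z^0)=0$. The constant piece $\tau$ has $z(\tau)=v/2$, and therefore
\begin{equation}\label{eq:opt}
\psi^*\le-3H^2/8.
\end{equation}

Write $w=(w',w'')$, where $w''$ is the last coordinate. If $\|w\|\le H/4$, define the \emph{query} $p(w)$ by $\Theta(p(w))=Hw'/(H+w'')$. Differentiation shows that $w\mapsto\Theta(p(w))$ is $2$-Lipschitz on this ball. The vector $w-v$ is a positive multiple of $(\Theta(p(w)),H)$. By \eqref{eq:atom}, when the iterate is $w$ the oracle returns the first piece of maximal value at $p(w)$.

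Finally, define
\[
\lambda(p):=\frac{H^2}{H^2+\|\Theta(p)\|^2},\qquad \bar w(p):=\lambda(p)\Big(\Theta(p),-\frac{\|\Theta(p)\|^2}H\Big),\qquad \Phi(p):=\tfrac12\lambda(p)\|\Theta(p)\|^2,
\]
and $\Phi_\pi:=\Phi(x^\pi,0)$. Direct computation gives
\begin{equation}\label{eq:wbar}
\bar w(p)-v=\lambda(p)(\Theta(p),H),\qquad \langle\bar w(p)-v,\bar w(p)\rangle=0,\qquad \tfrac12\|\bar w(p)\|^2=-\psi(\bar w(p))=\Phi(p).
\end{equation}
Moreover, $\Phi(p)$ is an increasing and $\frac12$-Lipschitz function of $\|\Theta(p)\|^2$.

\begin{lemma}\label{le:geom}
Let $\pi$ be a word. Assume that neither the constant $\tau$ nor a tick $T_\sigma$ with $\sigma>\pi$ is among the first $k$ returned pieces.
\begin{itemize}
\item[(i)] We have $\psi_k\ge-s_0^2/2$ and $\|w^k\|\le H/4$. If $U_k+\Phi_\pi\le2s_i^2$ for some $i\le d+2$, then the query $p(w^k)=(x,y)$ satisfies
\[
\Big(\sum_{b=1}^M(x_{j,b}-x^\pi_{j,b})^2\Big)^{1/2}\le5q^{j-i},\qquad j=1,\dots,d.
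\]
\item[(ii)] If all lower walls and all ticks $T_\sigma$ with $\sigma\le\pi$ are among those pieces, then $\psi_k\le-\Phi_\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:pieces}(iii) and \eqref{eq:atom}, $\langle(\Theta(p^\pi),H),w\rangle\ge0$ for all $w\in C_k$. With \eqref{eq:wbar}, this gives
\[
\psi(w)+\Phi(p^\pi)\ge\tfrac12\|w-\bar w(p^\pi)\|^2,\qquad w\in C_k.
\]
We have $2\Phi(p^\pi)\le4M\sum_{j=1}^ds_j^2+1\le s_0^2$, and so $\psi_k\ge-s_0^2/2$ and $\|\bar w(p^\pi)\|\le s_0$. As $\psi(w^k)\le0$, it follows that $\|w^k\|\le2s_0=H/4$. Next, $\Phi(p^\pi)\le\Phi_\pi+1/2$, so $U_k+\Phi_\pi\le2s_i^2$ implies $\|w^k-\bar w(p^\pi)\|^2\le4s_i^2+1\le5s_i^2$. The query of $\bar w(p^\pi)$ is $p^\pi$. The Lipschitz bound now gives $\|\Theta(p(w^k))-\Theta(p^\pi)\|\le5s_i$, which proves (i).

For (ii), put $f_{j,b}:=-x_{j,b}$ if $x^\pi_{j,b}=0$, and $f_{j,b}:=T_{(\pi|_{j-1},b)}/W_j$ otherwise. These functions depend only on $x$ and vanish at $x^\pi$. Let $\bar\Theta:=\Theta(x^\pi,0)$. We look for numbers $\mu_{j,b}$ such that
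\[
f(p):=\sum_{j,b}\mu_{j,b}f_{j,b}(p)=\langle\bar\Theta,\bar\Theta-\Theta(p)\rangle.
\]
Both sides vanish at $x^\pi$, so it suffices to compare the coefficients of each $x_{j,b}$. With $\mu_{j,M+1}:=0$, this gives the triangular system
\[
\mu_{j,b}=s_j^2(1+x^\pi_{j,b})+(1-4\alpha)\,x^\pi_{j,b+1}\,\mu_{j,b+1}+e_{j,b},
\]
where $e_{j,b}$ is a combination of the $\mu_{j',b'}$ with $j'>j$, with coefficients in $\{0,\pm2\}$. We show by backward induction on $j$, and then on $b$, that $0\le\mu_{j,b}\le s_j^2/\alpha$. The induction hypothesis gives $|e_{j,b}|\le4Ms_j^2/(\alpha q^2)\le s_j^2$. Hence $0\le\mu_{j,b}\le3s_j^2+(1-4\alpha)s_j^2/\alpha\le s_j^2/\alpha$, as claimed. In particular, $\sum\mu_{j,b}\le s_0^2$.

By \eqref{eq:atom}, $\bar w(x^\pi,0)=\lambda(x^\pi,0)(2\tau/H^2)z(f)$. Each $f_{j,b}$ is a returned piece divided by a number that is at least $\tau$. Thus $\bar w(x^\pi,0)$ is a nonnegative combination of returned points whose coefficients add up to at most $2s_0^2/H^2<1$. Since $z^0=0$, this point belongs to $C_k$, and (ii) follows from \eqref{eq:wbar}.
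\end{proof}

\subsection{Analysis of a run}

Let $N_0:=\lfloor m/(8M)\rfloor$, and assume that
\begin{equation}\label{eq:zeta}
\zeta N_0\ge6\log q,\qquad\text{so that}\qquad(1-\zeta)^{N_0}\le q^{-6}.
\end{equation}
We follow a run of a $\zeta$-corrective method and \emph{expose} the signs gradually. Starting with the first regular query, we divide the run into consecutive \emph{periods}, one for each nonempty word, taken in lexicographic order. The period of $\sigma$ lasts until $T_\sigma$ is returned, and then for $N_0$ further queries. It is infinite if $T_\sigma$ is never returned. When it ends, all remaining signs of $\xi^\sigma$ are exposed.

Consider a regular query $(x,y)$ in the period of a word $\sigma=(\omega,a)$ of length $l$. We \emph{test} each word $(\omega,b)$ with $b\ge a$ and $x_{l,b}>\alpha$, as follows. Its unexposed signs are exposed one at a time, by decreasing $|t^\omega_{b,i}|$ and with ties broken by increasing $i$. We stop at the first \emph{miss}, that is, the first $i$ with $\xi_i^{(\omega,b)}\ne\operatorname{sgn}t^\omega_{b,i}$, where $\operatorname{sgn}0:=1$. If the signs run out before a miss occurs, we declare a \emph{failure} and stop following the run.

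After the tests, the following pieces are called \emph{available}: the constant $0$, the walls, the ticks $T_{\sigma'}$ with $\sigma'\le\sigma$, and those locks of words $\omega'<\sigma$ that involve only exposed signs. In particular, all public locks of words $\omega'<\sigma$ are available. Before the first period, only the constant $0$ and the walls are available.

\begin{lemma}\label{le:run}
Until a failure occurs or the last period ends, the oracle returns only available pieces, and tests take place at no more than $2N_0$ queries of each period.
\end{lemma}

\begin{proof}
We argue by induction on the number $k$ of calls already made. Let $\pi$ be the largest word whose tick has been returned, or the empty word if there is none, and put $E_k:=U_k+\Phi_\pi$. By the induction hypothesis Lemma~\ref{le:geom} applies, so the query is well defined. If it is not regular, a wall is returned, by Lemma~\ref{le:pieces}(i).

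\emph{Position of the queries.} Only walls are returned before the first regular query. At that query the iterate has a positive entry in each position $(j,b)$, and the only wall $f$ for which $z(f)$ has a positive entry there is the corresponding lower wall. So all lower walls have been returned by then. From that moment on, \eqref{eq:U} and Lemma~\ref{le:geom}(ii) give $E_{k+1}\le(1-\zeta)E_k$ whenever $\pi$ does not change. When $\pi$ changes to the next word, of length $l$ say, one entry $x^\pi_{l,b}$ rises from $0$ to $1$ and no other entry rises. In that case $E_{k+1}\le E_k+\frac32s_l^2$. We also have $E_k\le s_0^2$ at all times.

In view of \eqref{eq:zeta}, in the first period $E_k\le s_3^2$ holds after $N_0$ queries without the tick, and again when the period ends. A word of length $l$ follows a word of length at least $l-1$. Hence, by induction over the periods, in any later period of a word of length $l$ we have $E_k\le s_{l+1}^2$ until the tick is returned, $E_k\le2s_l^2$ afterwards, and $E_k\le s_{l+2}^2$ when the period ends.

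In the period of $\sigma=(\omega,a)$, with $|\sigma|=l$, the word $\pi$ is the predecessor of $\sigma$ or $\sigma$ itself. In both cases $x^\pi_{j,b}=x^\omega_{j,b}$ for $j<l$, and $x^\pi_{l,b}=1$ for $b<a$. Lemma~\ref{le:geom}(i) shows that every query of this period satisfies
\begin{equation}\label{eq:pos}
|x_{j,b}-x^\omega_{j,b}|\le5q^{j-l}\quad(j<l,\ 1\le b\le M),\qquad \sum_{b<a}(1-x_{l,b})^2\le25.
\end{equation}
For the first period these statements are vacuous. Until $T_\sigma$ is returned we have $x^\pi_{l,b}=0$ for $b\ge a$. Then $x_{l,b}\le5/q\le\alpha$, except possibly at the first $N_0$ queries of the first period. This proves the assertion about the tests.

It remains to consider a regular query in the period of $\sigma$. We show that each unavailable piece is \emph{beaten} by an available one, which means that the latter has a larger value, or has the same value and comes earlier in the order. Call \emph{pending} the words $(\omega|_{j-1},b)\ge\sigma$ with $j\le l$. Every word $\omega'\ge\sigma$ has a pending prefix. By \eqref{eq:pos}, for a pending word either $x_{j,b}\le\alpha$, or else $j=l$ and the word has just been tested. In the second case the miss gives
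\begin{equation}\label{eq:miss}
B_\omega\ge x_{l,b}-3\alpha.
\end{equation}

\emph{Locks of words $\omega'<\sigma$.} An unavailable lock of this kind is a secret lock that involves an unexposed sign of a pending word $(\omega',b)$, of length $j$ say. Writing $t_i:=t^{\omega'}_{b,i}$, its function $\beta$ is at most $x_{j,b}+|t_i|-3\alpha$. If $x_{j,b}\le\alpha$, this is at most $|t_i|-x_{j,b}-\alpha$, so the lock is beaten by a public lock. Otherwise it is beaten by the secret lock of the miss, because of the order in which the signs were exposed. It follows that $F_{\omega'}$ is the value of an available piece for each $\omega'<\sigma$.

\emph{Locks of words $\omega'\ge\sigma$.} Let $(\omega|_{j-1},b)$ be a pending prefix of $\omega'$. If $x_{j,b}\le1/2$, then $\chi_{j,b}\ge1/4$. Otherwise $j=l$, and \eqref{eq:miss} gives $B_\omega\ge1/4$. By Lemma~\ref{le:pieces}(ii), either $F_{\omega'}\le0$ or $F_{\omega'}<F_{\omega|_{j-1}}$. So all locks of $\omega'$ are beaten.

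\emph{Later ticks and the constant $\tau=W_0$.} At a regular point, the tick of a word of length $j$ is at most $2W_j$. Suppose first that $x_{l,b}>4\alpha$ for some $b\ge a$. Then $B_\omega\ge\alpha$ by \eqref{eq:miss}, while \eqref{eq:pos} gives
\[
\Pi_\omega\le10\rho_l^2\sum_{i\ge1}\alpha^{-4i}q^{-i}+\tau\le12\alpha^2\rho_l^2.
\]
Hence $F_\omega\ge\alpha\rho_l^2/2>2\alpha^2\rho_d^2=2W_d$, and all the pieces in question are beaten.

Suppose now that $x_{l,b}\le4\alpha$ for all $b\ge a$, and put $h_b:=1-x_{l,b}$. We have $h_0=0$ and $h_a\ge3/4$. By \eqref{eq:pos} there is $b_0$ with $\max\{0,a-400\}\le b_0<a$ and $h_{b_0}\le1/4$. Therefore $h_b-h_{b-1}\ge1/800>32\alpha$ for some $b\le a$. By \eqref{eq:pos} again, $2\sum_{j<l}|\chi_{j,\omega_j}|\le\alpha$. Thus the available tick $T_{(\omega,b)}$ is at least $30\alpha W_l$. It beats all the pieces in question, for the following reasons.
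\begin{itemize}
\item For $b'>a$, we have $T_{(\omega,b')}\le W_l[1+\tau-(1-4\alpha)^2+\alpha]\le10\alpha W_l$.
\item The constant $\tau$ and the ticks of words shorter than $\sigma$ are at most $2W_{l-1}=2\alpha^2W_l$.
\item Any other word $\sigma'>\sigma$ has a pending proper prefix $(\omega|_{j-1},b')$. Then $x_{j,b'}\le4\alpha$, so $\chi_{j,b'}\ge3/4$ and $T_{\sigma'}<0$.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{pr:lower}
Let $M\ge2$, $d\ge1$, $m\ge8M$ and $n\ge M(d+m)+1$, and assume \eqref{eq:zeta}. For every $\zeta$-corrective method there are a normalized problem on a polytope, a starting point $z^0$ and an LO oracle with the following property. With probability at least $1-2M^de^{-m/8}$, for all $k\le M^dN_0$,
\begin{itemize}
\item[(i)] $\psi_k-\psi^*>\epsilon_d:=n^{-1}(\alpha^{-36}M)^{-(d+2)}$;
\item[(ii)] $w^k\notin\mathcal P_{C,\bar\zeta}(z^0,v)\cup\mathcal R_{C,\gamma}(z^0,v)$ whenever $\bar\zeta\in[1/40,1]$ and $\gamma\in[0,1]$.
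\end{itemize}
\end{proposition}

\begin{proof}
Fix the internal randomness of the method. By Lemma~\ref{le:run}, each answer is the first maximizer among the available pieces, so it is determined by the query and the exposed signs. Hence the choice of the next sign to expose, and the value with which it is compared, depend only on the signs already exposed. Each sign exposed in a test is therefore a miss with conditional probability $1/2$.

A word is tested in at most $M$ periods, hence at most $2MN_0\le m/4$ times. If it causes a failure, its $m$ signs have produced fewer than $m/4$ misses, and this has probability at most $e^{-m/8}$. There are fewer than $2M^d$ nonempty words, so a failure has probability at most $2M^de^{-m/8}$. By Fubini's theorem we can fix the signs so that the same bound holds with respect to the randomness of the method alone.

Assume that no failure occurs. There are at least $M^d$ periods, and each completed period contains at least $N_0$ queries. So the constant $\tau$ is not among the first $M^dN_0$ answers, and Lemma~\ref{le:geom}(i) gives $\psi_k\ge-H^2/128$ and $\|w^k-z^0\|\le H/4$ for $k\le M^dN_0$. With \eqref{eq:opt} and \eqref{eq:gap}, we obtain
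\[
\psi(w^k)>\bar\zeta\psi^*,\qquad g_k\ge\psi_k-\psi^*>H^2/3>\|w^k-z^0\|^2.
\]
This proves (ii), which is invariant under translations and dilations.

For every piece $f$, the function $f\circ\Theta^{-1}$ has a gradient of norm at most $2\sqrt n/\tau$, and its absolute value at the origin is at most $4/\tau$. By \eqref{eq:atom}, $C$ lies in the ball of radius $3H^2\sqrt n/\tau^2$ around $v$. Map this ball, which does not depend on the signs, onto the unit ball. Then $\psi_k-\psi^*>\tau^4/(27nH^2)=\alpha^{-40}\epsilon_d/1728>\epsilon_d$, which is (i).
\end{proof}

\subsection{Oracle-complexity bound}

We can now prove the main result. It bounds the error of every point in the convex hull of the answers, and not only that of the iterate.

\begin{theorem}\label{th:lower}
For every $\delta\in(0,1)$ there is a constant $K$ with the following property. Let $n\ge K$, $\zeta\in[K/n,1]$ and $\epsilon\in(0,1/K]$. For every $\zeta$-corrective method there are a normalized problem on a polytope in $\R^n$, a starting point and an LO oracle such that, with probability at least $1-e^{-n/K}$,
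\[
\psi(w^k)-\psi^*\ge\psi_k-\psi^*>\epsilon\qquad\text{for all }\ k\le\frac1K\min\big\{\epsilon^{\delta-1},\,2^{n/K}\big\}.
\]
\end{theorem}

\begin{proof}
Choose an integer $M\ge2$ with $(\alpha^{-36}M)^{1-\delta}\le M$, and let $K:=\lceil192M^5\log q\rceil$ and $m:=\lfloor n/(2M)\rfloor$. Then $m\ge n/(4M)\ge8M$ and $N_0=\lfloor n/(16M^2)\rfloor\ge n/(32M^2)$, so \eqref{eq:zeta} holds. Denote the minimum in the statement by $\Xi$. Let $d$ be the largest positive integer with $\epsilon_d\ge\epsilon$ and $M^d\le2^{n/K}$, and let $d:=0$ if there is none. Since $d+1$ violates one of these two conditions,
\[
\Xi\le\max\big\{\epsilon_{d+1}^{\delta-1},M^{d+1}\big\}\le nM^{d+3}.
\]

Suppose that $d\ge1$. As $d\le n/K$, we have $M(d+m)+1\le n$, and Proposition~\ref{pr:lower} applies. The result follows from $M^dN_0\ge\Xi/(32M^5)\ge\Xi/K$ and
\[
2M^de^{-m/8}\le\exp\Big(\frac{2n}K-\frac n{32M}\Big)\le e^{-n/K}.
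\]

Suppose that $d=0$. Then $k\le\Xi/K$ implies $k+1\le\min\{n,1/\epsilon\}/4$, and the example of \cite{Jaggi} suffices. Let $C$ be the unit simplex, let $z^0$ be a vertex and let the oracle return vertices. The points of $C_k$ have at most $k+1$ nonzero entries, so $\psi_k-\psi^*\ge\frac1{2(k+1)}-\frac1{2n}>\epsilon$.
\end{proof}

The same threshold governs the computation of a single inexact projection in the method of \cite{FLP}.

\begin{corollary}\label{co:lower}
There is an absolute constant $K$ such that the following holds for all sufficiently large $n$ and all $\zeta\in[K/n,1]$. For every $\zeta$-corrective method there are a normalized problem, an LO oracle and a starting point $u$ with $\|\mathcal P_C(v)-u\|\ge2^{-n}$ such that, with probability at least $1-e^{-n/K}$, no iterate $w^k$ with $k\le2^{n/K}$ belongs to $\mathcal P_{C,1/40}(u,v)\cup\mathcal R_{C,1}(u,v)$.
\end{corollary}

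\begin{proof}
Take $M$, $K$ and $m$ as in the previous proof with $\delta=1/2$, and let $d$ be the largest integer with $M^d\le2^{n/K}$. For large $n$ we have $d\ge1$, $M^dN_0\ge2^{n/K}$ and $\epsilon_d\ge n^{-1}M^{-2d-4}\ge2^{-n}$. Apply Proposition~\ref{pr:lower} with $u=z^0$. Since $\psi$ is $1$-Lipschitz on the unit ball, $\|\mathcal P_C(v)-u\|\ge\psi_0-\psi^*>\epsilon_d$.
\end{proof}

On these same problems, and for any fixed $\gamma\in(0,1]$, Corollary~\ref{co:upper} provides a point of $\mathcal R_{C,\gamma}(u,v)$ with $\mathcal O(n^2)$ calls.

\section{Conclusions}\label{sec:concl}

We have located, up to a constant factor, the forcing parameter at which corrective Frank--Wolfe projection methods stop being efficient. Below a small multiple of $1/n$, one of them needs only $\mathcal O(n\log(1/\epsilon))$ oracle calls. Above a large multiple of $1/n$, all of them are almost as slow in the worst case as the uncorrected method, for exponentially many iterations. Inexactness can thus reduce the number of oracle calls exponentially.

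Some questions remain. The lower bound covers the monotone corrections of Section~\ref{sec:method}, but the mean correction may use tolerance saved from earlier iterations. We do not know whether monotone corrections alone can achieve the bound of Theorem~\ref{th:upper}. Methods outside Algorithm~\ref{alg}, such as those that discard answers or tie the tolerance to the gap, are not covered. Finally, \eqref{eq:mean} requires the mean of a log-concave density. Sampling, as in \cite{BV}, is a natural way to approximate it, but we have not analyzed such an implementation.

\end{document}
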